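# A short proof of consistency for the Gibbs resampling of Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** Truquet (2011) proved that a Gibbs sampler driven by a kernel estimate of the local conditional distribution is a consistent bootstrap for a Markov random field satisfying Dobrushin's contraction condition. We give a short self-contained proof. The field takes values in a compact interval, and its conditional distribution function is Lipschitz, with a density bounded above and away from zero. The kernel is positive, bounded and Lipschitz, with a finite first moment. The bandwidth satisfies $b\to0$ and $nb^v/\log n\to\infty$, for sample size $n$ and $v$ neighbors. One coupling inequality compares the bootstrap distribution with both the finite-volume and the infinite-volume Gibbs measure. One exponential bound gives the uniform convergence of the estimator. The mixing assumption of the original theorem is not needed.

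**AMS 2000 subject classifications:** Primary 62M40; secondary 62G08, 62G09.

**Keywords and phrases:** Markov random fields, bootstrap, Gibbs sampler, coupling, kernel regression.

## 1. Introduction

This note gives a simpler proof of the main result of Truquet [12, Theorem 3], on the resampling of Markov random fields. The scheme originates in the local bootstrap of Paparoditis and Politis [10] for time series. Levina and Bickel [8] adapted that bootstrap to Markov mesh models, in order to analyze the texture synthesis algorithm of Efros and Leung [5]. A general Markov field cannot be simulated in one sweep, so Truquet inserted the kernel estimate of the local conditional distribution into a Gibbs sampler. Under Dobrushin's condition, he showed that the invariant law of this sampler converges to the law of the field, however fast the simulated rectangle grows.

The proof in [12], the only one we know, has three parts.

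1. A contraction estimate for Lipschitz functions compares the bootstrap law with a finite-volume Gibbs measure.
2. Dobrushin's uniqueness theorem is quoted to pass to infinite volume.
3. The estimator is shown to converge uniformly. This is the longest part. It uses a moment inequality for mixing fields from [4], a bias bound from [8], a covering argument with two stochastic terms, and a balancing of exponents.

We replace the first two parts by one argument, about as long as the first. The exact and the estimated samplers are run with the same random numbers. The mean discrepancy at a site is then at most the estimation error plus a fixed fraction of the largest discrepancy among its neighbors. This inequality gives the finite-volume bound and the infinite-volume limit alike.

For the third part, we observe that the estimator errs by more than $\eta$ only if a certain sum is positive. Each term of this sum has negative conditional mean given the pixels outside its own block, so a Chernoff bound applies directly. There is no mixing theory, no separate estimate of the denominator and no centering at the expectation. No result from the literature on random fields or kernel estimation is used in either argument.

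The tools are classical. Site-by-site coupling is due to Dobrushin [3] and Vasershtein [13]. The dual method, followed in [12], is presented by Föllmer [6], and Rebeschini and van Handel [11] derive comparison theorems from Gibbs samplers. Those theorems concern measures preserved by each local update, whereas the bootstrap law is only known to be preserved by their average. Samplers with incompatible conditionals appear in Heckerman et al. [7], and Lin, Smith and Zhao [9] bound their error in relative entropy, for finite spins under a block factorization assumption. The splitting into sublattices is Besag's coding technique [1]. Csiszár and Talata [2] combined it with lower bounds on block probabilities to estimate conditional probabilities on a finite alphabet without mixing, and our treatment of the estimator is a kernel counterpart of theirs. Our contribution is the short route through these ideas.

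We make explicit two conventions on which the proof in [12] relies: the state space is an interval, and the bandwidth is not too small. The printed statement is false if either is dropped (Section 5.4). With these conventions, our hypotheses are weaker than those of [12].

Section 2 describes the algorithm, Section 3 states the results, and Section 4 gives an example. The assumptions and proofs are in the Appendix.

## 2. The resampling algorithm

### 2.1. The model

Let $S$ be a compact interval of length $D>0$. Fix an integer $o\ge1$ and put
$$\mathcal N=\{j\in\mathbb Z^2:0<\|j\|_\infty\le o\},\qquad v=|\mathcal N|=(2o+1)^2-1 .$$
Let $X$ be an $S$-valued Markov–Gibbs field on $\mathbb Z^2$, with a translation invariant potential, neighborhood system $\mathcal N$ and law $\mu$. With $Y_s=(X_{s+j})_{j\in\mathcal N}$, its local conditional distribution function $F$ satisfies
$$\mathbb P(X_s\le x\mid X_t,\ t\ne s)=F(x|Y_s),\qquad s\in\mathbb Z^2. \tag{2.1}$$

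Fix a boundary condition $z\in S^{\mathbb Z^2}$. For a finite rectangle $R$, let $\mu_R$ be the Gibbs distribution in $R$ with boundary condition $z$. We regard every law on $S^R$ as a law on $S^{\mathbb Z^2}$, by extending configurations by $z$.

One step of the *exact sampler* on $R$ picks $i\in R$ uniformly and redraws the coordinate $x_i$ from $F(\cdot|x_{i+\mathcal N})$. Under both $\mu$ and $\mu_R$ this is the conditional law of $x_i$ given the other coordinates. Hence both measures are invariant.

### 2.2. The bootstrap distribution

The field is observed on $J_T=\{1,\dots,T_1\}\times\{1,\dots,T_2\}$. We write $[T]=T_1T_2$, and $T\to\infty$ means $\min(T_1,T_2)\to\infty$. Let $B_s=s+(\mathcal N\cup\{0\})$ be the block centered at $s$, and let $I_T=\{s:B_s\subset J_T\}$, assumed nonempty. Given a kernel $W:\mathbb R^{\mathcal N}\to(0,\infty)$ and a bandwidth $b_T>0$, set
$$F_T(x|y)=\frac{\sum_{s\in I_T}\mathbf 1_{X_s\le x}\,W\big((y-Y_s)/b_T\big)}{\sum_{s\in I_T}W\big((y-Y_s)/b_T\big)} .$$

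The *estimated sampler* on $R$ uses $F_T$ in place of $F$, with the values $z$ outside $R$. Since $W>0$, it is an irreducible chain on the finite set $\{X_s:s\in I_T\}^R$. Its invariant law $\mu^*_{T,R}$ is the bootstrap distribution.

## 3. Consistency results

### 3.1. Consistency on growing rectangles

For distribution functions $G,H$ on $S$, with quantile functions $G^{-1},H^{-1}$, the Wasserstein distance is
$$d_W(G,H)=\int_S|G(x)-H(x)|\,dx=\int_0^1|G^{-1}(u)-H^{-1}(u)|\,du. \tag{3.1}$$
Both integrals measure the area between the two graphs. For $j\in\mathcal N$, let $L_j$ be the least constant such that
$$d_W\big(F(\cdot|y),F(\cdot|y')\big)\le L_j|y_j-y_j'|$$
whenever $y$ and $y'$ agree off $j$. Dobrushin's condition is
$$\alpha=\sum_{j\in\mathcal N}L_j<1. \tag{3.2}$$

Let $\delta_i(f)$ denote the Lipschitz constant of a function $f$ in the coordinate $i$. For laws $\nu,\nu'$ on $S^R$, put
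$$d_R(\nu,\nu')=\sup\Big\{\Big|\int f\,d\nu-\int f\,d\nu'\Big|\ :\ f:S^R\to\mathbb R,\ \sum_{i\in R}\delta_i(f)\le1\Big\}.$$
The estimation error is measured by
$$\varepsilon_T=\sup_{y\in S^{\mathcal N}}\int_S|F_T(x|y)-F(x|y)|\,dx .$$
The regularity assumptions (H1)–(H3) are listed in Section 5.1.

**Theorem 1** ([12, Theorem 3], without the mixing assumption). *Assume (3.2).*

*(i) For every sample and every rectangle $R$,*
$$d_R(\mu^*_{T,R},\mu_R)\le\frac{\varepsilon_T}{1-\alpha}.$$

*(ii) Assume also (H1)–(H3). Almost surely, for every $z$ and every family of rectangles $R_T\nearrow\mathbb Z^2$,*
$$\lim_{T\to\infty}\mu^*_{T,R_T}=\mu\quad\text{weakly.}$$

### 3.2. A convergence rate for the estimator

Part (ii) requires $\varepsilon_T\to0$. We have $\varepsilon_T\le D\Delta_T$, where
$$\Delta_T=\sup_{(x,y)\in S\times S^{\mathcal N}}|F_T(x|y)-F(x|y)| .$$

**Theorem 2.** *Under (H1)–(H3), almost surely as $T\to\infty$,*
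$$\Delta_T=O\left(b_T+\sqrt{\frac{\log[T]}{[T]\,b_T^{\,v}}}\right).$$

**Notes**

1. Theorem 2 does not assume (3.2), so it also holds when there is a phase transition.
2. The choice $b_T=(\log[T]/[T])^{1/(v+2)}$ gives $\Delta_T=O(b_T)$. The exponent in [12, Theorem 4] is below $1/(2v+2)$. That result also covers mixing fields that are not Markov, which ours does not and which Theorem 1 does not need.

## 4. The example of a pairwise interaction

Take $o=1$ and a conditional density proportional to $\exp\big(x(\beta+\sum_j\beta_jy_j)\big)$ on $S$, with $\beta_j=\beta_{-j}$. It is smooth and positive, so (H1) holds. By [12, Proposition 2], condition (3.2) holds when $\sum_j|\beta_j|<12/D^2$.

In [12] the mixing assumption is verified only on a smaller range of parameters, and a modification is sketched for the rest. Theorem 1 applies on the whole range, for any kernel and bandwidth satisfying (H2) and (H3). This example is not used below.

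## 5. Appendix

### 5.1. Assumptions

**(H1)** There are constants $0<p_-\le p_+<\infty$ such that each $F(\cdot|y)$ has a density on $S$ with values in $[p_-,p_+]$. Moreover $F(x|y)$ is Lipschitz in $y$, uniformly in $x$.

**(H2)** The kernel $W$ is positive, bounded and Lipschitz, and $\int\|u\|W(u)\,du<\infty$.

**(H3)** As $T\to\infty$, $b_T\to0$ and $[T]b_T^{\,v}/\log[T]\to\infty$.

These follow from the hypotheses of [12]. Assumption (A3) there makes the densities continuous and positive on a compact set. It also makes $r(x,y)=\int_{-\infty}^xf_{X,Y}(t,y)\,dt$ Lipschitz in $y$, uniformly in $x$. Since $F(x|y)=r(x,y)/r(\max S,y)$, this gives (H1). Assumption (A4) there contains (H2).

The bandwidth is written $b_T=O([T]^{-\delta})$ in [12], but the proof of Lemma 2 there also uses $b_T^{-1}=O([T]^{\delta})$. The exponents allowed in [12, Theorem 4] and in [8, (A4)] are smaller than $1/(2v)$. Our (H3) allows $b_T\asymp[T]^{-\delta}$ for every $0<\delta<1/v$.

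### 5.2. Proof of Theorem 2

Write $n=[T]$ and $b=b_T$, and rescale $W$ so that $W\le1$. Put
$$\eta=K\Big(b+\sqrt{\log n/(nb^v)}\Big),$$
where $K$ is a large constant. The positive constants $c,C$ depend only on $o$, $S$, $F$ and $W$, and may change from line to line. By (H3), we may take $T$ so large that $\eta\le1$ and $1/n\le b\le\min(1,D/2)$.

For $\sigma=\pm1$ and $(x,y)\in S\times S^{\mathcal N}$, define
$$w_s=W\big((y-Y_s)/b\big),\qquad g_s=w_s\Big(\sigma\big(\mathbf 1_{X_s\le x}-F(x|y)\big)-\eta\Big).$$
Then $\Delta_T>\eta$ if and only if $\sum_{s\in I_T}g_s>0$ for some $(\sigma,x,y)$. We first fix this triple.

*One block.* Let $\mathbb E_s$ be the conditional expectation given the pixels outside $B_s$. By (2.1), the conditional density of a pixel given any set of other pixels is an average of densities from (H1), so it lies in $[p_-,p_+]$. Revealing the coordinates of $Y_s$ one at a time, we see that the density of $Y_s$ under $\mathbb E_s$ lies in $[p_-^v,p_+^v]$ on $S^{\mathcal N}$.

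The set $S^{\mathcal N}$ contains a cube of side $b$ with a corner at $y$, and $W\ge c$ on $[-1,1]^{\mathcal N}$. Together with the moment condition in (H2), this gives
$$\mathbb E_sw_s\ge cb^v,\qquad \mathbb E_s\big(w_s\|y-Y_s\|\big)\le Cb^{v+1}\le Cb\,\mathbb E_sw_s .$$
By (2.1), we may replace $\mathbf 1_{X_s\le x}$ by $F(x|Y_s)$ in $\mathbb E_sg_s$. Since $F$ is Lipschitz in $y$, for large $K$ we get
$$\mathbb E_sg_s\le(Cb-\eta)\,\mathbb E_sw_s\le-\frac\eta2\,\mathbb E_sw_s .$$
Also $|g_s|\le2$ and $g_s^2\le4w_s$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ now yields
$$\mathbb E_s\,e^{\eta g_s/16}\le1-\frac{\eta^2}{64}\,\mathbb E_sw_s\le e^{-c\eta^2b^v}. \tag{5.1}$$

*All blocks.* Split $I_T$ into its $v+1$ classes modulo $(2o+1)\mathbb Z^2$. For large $T$, each class $\Lambda$ has at least $cn$ sites. The blocks $B_s$, $s\in\Lambda$, are disjoint, and $g_s$ depends only on the pixels in $B_s$. We can therefore remove the factors one at a time with (5.1):
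$$\mathbb E\prod_{s\in\Lambda}e^{\eta g_s/16}\le e^{-c\eta^2nb^v}\le n^{-cK^2}.$$
If the sum of the $g_s$ over $I_T$ is at least $-1$, then so is their sum over some class. By Markov's inequality,
$$\mathbb P\Big(\sum_{s\in I_T}g_s\ge-1\Big)\le Cn^{-cK^2}. \tag{5.2}$$

*All $(x,y)$.* Take a grid of at most $Cn^3$ points in $S$, with mesh at most $n^{-3}$ and containing both endpoints. Round the coordinates of $y$ to the grid. Round $x$ up if $\sigma=1$ and down if $\sigma=-1$.

Then $\sigma\mathbf 1_{X_s\le x}$ does not decrease, while $w_s$ and $F(x|y)$ change by at most $Cn^{-3}/b\le Cn^{-2}$. So $\sum_sg_s$ decreases by at most $C/n\le1$. Hence, if $\Delta_T>\eta$, the event in (5.2) occurs for some $\sigma$ and some grid point $(x,y)$. For $K$ large enough and all large $T$,
$$\mathbb P(\Delta_T>\eta)\le Cn^{3(v+1)-cK^2}\le n^{-2}.$$
Since $\sum_T(T_1T_2)^{-2}<\infty$, the Borel–Cantelli lemma finishes the proof. $\square$

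### 5.3. Proof of Theorem 1

Fix the sample and $R$, and let $\pi$ be either $\mu_R$ or $\mu$. Changing one coordinate at a time, the triangle inequality gives
$$d_W\big(F_T(\cdot|y),F(\cdot|y')\big)\le\varepsilon_T+\sum_{j\in\mathcal N}L_j|y_j-y'_j|. \tag{5.3}$$

Start from independent configurations $\xi^0\sim\mu^*_{T,R}$ and $\zeta^0\sim\pi$. At each step draw a uniform site $i\in R$ and a uniform $U\in(0,1)$, independent of each other and of the past, and update
$$\xi_i\leftarrow F_T^{-1}(U|\xi_{i+\mathcal N}),\qquad \zeta_i\leftarrow F^{-1}(U|\zeta_{i+\mathcal N}).$$
By invariance, $\xi^k\sim\mu^*_{T,R}$ and $\zeta^k\sim\pi$ at every time $k$. Put $m_i^k=\mathbb E|\xi_i^k-\zeta_i^k|\in[0,D]$. By (3.1) and (5.3), for $i\in R$,
$$m_i^{k+1}\le\Big(1-\frac1{|R|}\Big)m_i^k+\frac1{|R|}\Big(\varepsilon_T+\sum_{j\in\mathcal N}L_jm_{i+j}^k\Big).$$
Taking upper limits, the numbers $m_i=\limsup_km_i^k$ satisfy
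$$m_i\le\varepsilon_T+\alpha\max_{j\in\mathcal N}m_{i+j},\qquad i\in R. \tag{5.4}$$
For a Lipschitz function $f$ of finitely many coordinates, we also have
$$\Big|\int f\,d\mu^*_{T,R}-\int f\,d\pi\Big|\le\limsup_k\mathbb E|f(\xi^k)-f(\zeta^k)|\le\sum_i\delta_i(f)\,m_i. \tag{5.5}$$

*(i)* Take $\pi=\mu_R$. Then $m_i=0$ off $R$, so (5.4) gives $\max_im_i\le\varepsilon_T+\alpha\max_im_i$. Thus $\max_im_i\le\varepsilon_T/(1-\alpha)$, and (5.5) proves the claim.

*(ii)* Take $\pi=\mu$ and $R=R_T$. If $R_T$ contains the square of radius $\ell o$ around $i$, we may iterate (5.4) $\ell$ times to obtain
$$m_i\le\frac{\varepsilon_T}{1-\alpha}+D\alpha^\ell .$$
For fixed $f$ and $\ell$, this holds at every site on which $f$ depends once $T$ is large. By Theorem 2, $\varepsilon_T\to0$ on an event of probability one that does not involve $z$, $(R_T)$ or $f$. On this event, (5.5) gives
$$\limsup_{T\to\infty}\Big|\int f\,d\mu^*_{T,R_T}-\int f\,d\mu\Big|\le D\alpha^\ell\sum_i\delta_i(f).$$
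Let $\ell\to\infty$. By the Stone–Weierstrass theorem, these functions $f$ are uniformly dense in the continuous functions on the compact space $S^{\mathbb Z^2}$. Weak convergence follows. $\square$

### 5.4. Why the two conventions are needed

This subsection is not part of the proof. In both examples the pixels are independent and uniform on $S$, so that $\alpha=0$ and the mixing assumption of [12] holds.

**The state space.** Let $S=[0,1]\cup[7,8]$, $R=\{0\}$ and $|I_T|=1$. Then $\mu^*_{T,R}$ is a point mass, so $d_R(\mu^*_{T,R},\mu_R)\ge3$, whereas $\varepsilon_T\le2$. Thus (i) fails for a set with gaps.

If the integrals over $S$ in (3.1) and in $\varepsilon_T$ are taken over $\mathbb R$ instead, and $D$ denotes the diameter, our proof of (i) works for every compact $S$. The proofs of Theorem 2 and of (ii) then work for any finite union of nondegenerate compact intervals. One takes $b$ below half the shortest length and puts all the endpoints in the grid.

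**The bandwidth.** An upper bound on $b_T$ alone does not give (ii). Let $S=[0,1]$, $z\equiv0$, $n=[T]$, $b_T=n^{-13}$ and $|R_T|\le n$. With $h=(-1,0)$, take
$$W(u)=\exp\Big(-u_h^2-\sum_{j\ne h}|u_j|\Big).$$
By a union bound, the following holds with probability $1-O(n^{-3})$, hence almost surely for large $T$. For each $a\in\{0\}\cup\{X_t:t\in I_T\}$, the numbers $|a-X_{s+h}|$, $s\in I_T$, differ pairwise by at least $n^{-6}$.

Let $s(a)$ be the site giving the smallest of these numbers. Suppose that a site is updated while its left neighbor has value $a$. Every other sample site has weight at most $\exp(-n^{14}+vn^{13})$ relative to $s(a)$. So for large $n$ the update returns $X_{s(a)}$, except with probability at most $e^{-n}$.

Now use invariance and proceed along each row from the left boundary. Each pixel equals a value determined by the sample, with $\mu^*_{T,R_T}$-probability at least $1-ne^{-n}$. The marginal at the origin therefore cannot converge to the uniform law.
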